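# Long-Horizon Limit Values for a Generalized Volterra Control System with Scale-Invariant Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-horizon control of a diffusion whose coefficients depend on a Volterra integral of the past states and controls. The kernel is scale invariant with an integrable profile, as the running average $1/t$ is. We assume that the equation is dissipative in the state, that the memory acts in a bounded Lipschitz way, and that the attainable averages grow strictly with a parameter $\rho$ indexing the compact control sets. For all but countably many $\rho$, we prove that the normalized values converge for every weighting of time. We identify the limits and obtain the ergodic value as a supremum of them. No controllability, convexity or smallness is required, and an example shows that exceptional parameters occur. Under a smallness condition in place of strict growth, convergence holds for every $\rho$. In a linear quadratic example, the finite-horizon limit, the discounted limit and the ergodic value are all different.

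## 1 Introduction

Stochastic control systems with memory have mostly been studied on a fixed horizon. Meng et al. [1] and Guatteri and Masiero [2] prove maximum principles for delay equations with nonconvex control sets. Li and Han [3] consider Volterra kernels subject only to $\sup_t\int_0^t|k(t,s)|ds<\infty$. This admits the singular kernel $1/t$, and they apply their optimality condition to a moving average regulator. A regulator is meant to run for a long time, so we ask what its optimal cost becomes as the horizon grows.

Without memory this question is classical. Quincampoix and Renault [4] and Buckdahn et al. [5] obtain limit values for nonexpansive systems. Oliu-Barton and Vigeral [6] show, for deterministic problems, that the finite-horizon and discounted values have the same limit when either converges uniformly. Lin et al. [7] study path-dependent ergodic control through backward equations.

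Running averages have their own literature. Benaïm et al. [8, 9] describe the limit sets of self-interacting diffusions and stochastic approximations by chain recurrence. Budhiraja et al. [10] express large deviations of self-interacting chains through a control problem in logarithmic time. Abdou and Pnevmatikos [11] and Deng et al. [12] obtain asymptotic values in repeated games where the averaged quantity is the action itself. Kouhkouh [13] compares ergodic McKean–Vlasov control with its self-interacting version. We know of no earlier theorem giving the long-horizon limit when a running average feeds back into a diffusion and cannot be steered freely.

Our control system is
$$
\begin{cases}
dX_t=b(X_t,Y_t,u_t)dt+\sigma(X_t,Y_t,u_t)dW_t,\qquad X_0=x,\\[1mm]
Y_t=\displaystyle\int_0^t \frac1t\,\kappa\Big(\frac st\Big)h(X_s,u_s)ds,\qquad M:=\int_0^1|\kappa(r)|dr<\infty .
\end{cases}\tag{1.1}
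$$
These are the dilation-invariant kernels in the class of [3]. They include the running average, fractional Cesàro means and windows of proportional length. The control takes values in a set $U_\rho$. For a probability density $g$ on $(0,\infty)$, put
$$
J^g_T(u)=E\int_0^\infty g(r)f(X_{rT},Y_{rT},u_{rT})dr,\qquad V_T^g(\rho)=\inf_uJ_T^g(u).
$$
The choice $g=1_{(0,1)}$, labelled fin, gives the average cost up to time $T$. The choice $g=e^{-r}$, labelled dis, gives the normalized cost with discount rate $1/T$. The ergodic value is
$$V^{\rm erg}(\rho)=\inf_u\limsup_{T\to\infty}J_T^{\rm fin}(u).$$

The memory moves on the scale $\log t$. It may cycle forever, or early noise may trap it permanently. Almost all of the cost, however, is paid in a bounded interval around $\log T$. Theorem 3.1 shows that, under hypotheses (H1)–(H3) below and outside a countable set of $\rho$,
$$
\lim_{T\to\infty}V_T^g(\rho)=\inf_u E\Big[\sup_{\pi\in\mathcal L(u)}w_g^\rho(\pi)\Big].
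$$
Here $\mathcal L(u)$ is the random limit set of the rescaled past, and $w^\rho_g$ is the value of a deterministic problem. The controller first uses the noisy initial phase to select a limit set, then waits, and finally carries out a deterministic maneuver timed to the horizon.

Several tools come from earlier work. Averaging over blocks follows Borkar and Gaitsgory [14], and pseudo-trajectories are used as in [8, 9]. Enlarging the control range to make chains realizable outside a countable set of parameters is an idea of Colonius and Kliemann [15]. Repetition of cycles in a scale-invariant problem appears in [12]. We add a stochastic tracking result valid for all future times and all integrable $\kappa$. We combine it with loop insertion to transfer a good strategy from one large horizon to all much larger ones.

Section 2 contains the averaging and tracking results. Section 3 proves the main theorem and gives two examples. Section 4 treats weak interaction and a linear quadratic problem.

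## 2 A stochastic Volterra integral differential equation with scale-invariant kernel

Let $W$ be an $m$-dimensional Brownian motion and $\vartheta$ an independent uniform variable. Let $(\mathcal F_t)$ be the augmented filtration generated by $\vartheta$ and $W$. The sets $U_\rho$, with $\rho$ in an open interval, form a nondecreasing family of nonempty compact subsets of a compact metric space $U$. We write $\mathbb U_\rho$ for the progressively measurable $U_\rho$-valued processes.

The initial state $x\in\mathbf R^d$ is fixed, $h$ takes values in $\mathbf R^n$, and $\kappa(r)$ is a matrix with $n$ columns. Throughout we assume:

**(H1)** The functions $b,\sigma,f,h$ are continuous, $|h(x,u)-h(x',u)|\le L|x-x'|$, and for $\varphi=b,\sigma,f$,
$$|\varphi(x,y,u)-\varphi(x',y',u)|\le L\big(|x-x'|+|y-y'|\wedge1\big).$$

**(H2)** For some $\gamma>0$,
$$2\langle x-x',b(x,y,u)-b(x',y,u)\rangle+|\sigma(x,y,u)-\sigma(x',y,u)|^2\le-4\gamma|x-x'|^2 .$$

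Constants $C$ do not depend on $\rho$, the control or time. The coefficients of (1.1) are Lipschitz in the supremum norm of the past, so there is a unique strong solution, and $E\sup_{t\le1}|X_t|^2\le C$. Let $X,\tilde X$ solve the first line of (1.1) with the same control and arbitrary progressive inputs $Y,\tilde Y$. Itô's formula and Young's inequality give, for $s\le t$,
$$E^{\mathcal F_s}|X_t|^2\le e^{-2\gamma(t-s)}|X_s|^2+C,\tag{2.1}$$
$$E^{\mathcal F_s}|X_t-\tilde X_t|^2\le e^{-2\gamma(t-s)}|X_s-\tilde X_s|^2+C\int_s^te^{-2\gamma(t-r)}E^{\mathcal F_s}\big[|Y_r-\tilde Y_r|^2\wedge1\big]dr.\tag{2.2}$$

The *frozen equation* is obtained by replacing $Y$ with a constant $y$. Let $X^y$ be its solution starting from $0$. Let $D^\rho_\Delta(y)\subset\mathbf R^{n+1}$ be the set of vectors
$$\frac1\Delta E\int_0^\Delta\big(h(X^y_t,u_t),f(X^y_t,y,u_t)\big)dt,$$
where $u\in\mathbb U_\rho$ is adapted to $W$ alone. By (2.1) and (2.2), there are $R,\lambda\ge1$ such that these vectors are bounded by $R$ and, for fixed $u$, are $\lambda$-Lipschitz in $y$.

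**Lemma 2.1** There are compact convex sets $D^\rho(y)$ whose Hausdorff distance from $D^\rho_\Delta(y)$ is less than $C_0\Delta^{-1/2}$ for all $\Delta\ge1$ and all $y$. They are bounded by $R$, nondecreasing in $\rho$ and $\lambda$-Lipschitz in $y$.

***Proof:*** By (2.1) and (2.2), restarting $X^y$ from $0$ at a given time changes the expected integral by at most $C$. For a unit vector $p$, put $H_\Delta(p)=\Delta\sup\{p\cdot z:z\in D_\Delta^\rho(y)\}$. Conditioning at time $\Delta$ and concatenating controls give
$$|H_{\Delta+\Delta'}-H_\Delta-H_{\Delta'}|\le C.$$
Hence $H_\Delta/\Delta$ is within $C/\Delta$ of a limit, which is the support function of a compact convex set $D^\rho(y)$. Thus $D^\rho(y)$ is within $C/\Delta$ of the convex hull of $D_\Delta^\rho(y)$.

Let $N=\lfloor\sqrt\Delta\rfloor$. Each point of $D^\rho(y)$ is within $CN/\Delta$ of a convex combination of $n+2$ points of $D^\rho_{\Delta/N}(y)$. Round the weights to multiples of $1/N$ and concatenate the corresponding $N$ controls. This gives a point of $D^\rho_\Delta(y)$ with error at most $C/N+CN/\Delta$. The remaining properties pass to the limit. ∎

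We write points of $\mathbf R^{n+1}$ as $(a,c)$, where $c$ is the cost. Let $A^\rho(y)$ be the projection of $D^\rho(y)$ onto the $a$-coordinate. The strict growth hypothesis is:

**(H3)** $A^\rho(y)\subset\operatorname{int}A^{\rho'}(y)$ for all $y$ and all $\rho<\rho'$.

**Remark 2.2** If $h=u$ and $U_\rho$ is the Euclidean ball of radius $\rho$, then $A^\rho(y)=U_\rho$. So (H3) holds for any $b$ and $\sigma$.

It also holds when $u=(u',u'')$ ranges over a product of two such balls, $h=(x,u')$, $\sigma=\sigma(y)$ and $b=b_0(x,y,u')+u''$ with $b_0$ Lipschitz. Indeed, we can shift $X^y$ and $u'$ by small constant vectors and compensate the change of $b_0$ through $u''$. The shift of the initial state is forgotten by (2.2).

For a function $e$ on $(0,\infty)$ that is integrable on bounded intervals, define
$$
e^{(t)}=e(t\,\cdot)|_{(0,1)},\qquad [e]_t=\frac1t\sup_{s\le t}\Big|\int_0^se\Big|,\qquad e^*=\sup_{t>0}\,[\,|e|\,]_t,\qquad Ke(t)=\int_0^1\kappa(r)e(rt)dr .
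$$
We call $e^{(t)}$ the *past* of $e$ at time $t$. Note that $[e^{(t)}]_1=[e]_t$. On pairs $(a,c)$, the operator $K$ acts on $a$ only. Thus $Y=K\Phi$, where
$$\Phi_t=\big(h(X_t,u_t),f(X_t,Y_t,u_t)\big).$$

Let $\tilde K$ correspond to some $\tilde\kappa\in C_c^1(0,1)$. Integration by parts and Fubini's theorem give
$$|\tilde Ke(t)|\le\|\tilde\kappa'\|_1[e]_t,\qquad (Ke-\tilde Ke)^*\le\|\kappa-\tilde\kappa\|_1e^*.\tag{2.3}$$
Also $|Ke-\tilde Ke|\le\|\kappa-\tilde\kappa\|_1\|e\|_\infty$. So there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$|Ke(t)|\le\omega([e]_t)\qquad\text{whenever }|e|\le2R.\tag{2.4}$$

A *path* is a measurable function $\zeta=(a,c)$ on $(0,\infty)$ with $|\zeta|\le R$. Its defect and its cost are
$$\operatorname{def}_\rho(\zeta,t)=\operatorname{dist}\big(\zeta(t),D^\rho(K\zeta(t))\big),\qquad G\zeta(T)=\int_0^\infty g(r)c(rT)dr.$$
For $s\le t$ we have $[\zeta^{(t)}-\zeta^{(s)}]_1\le2R(1-s/t)$, and therefore
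$$|K\zeta(t)-K\zeta(s)|\le\omega\big(2R(1-s/t)\big).\tag{2.5}$$

Put $t_j=j^2$, $I_j=[t_j,t_{j+1})$, $\Delta_j=2j+1$ and $E_j=E^{\mathcal F_{t_j}}$. We write $\bar e_j$ for the average of $e$ over $I_j$, and identify sequences with step functions on these blocks.

A family of processes $e$ is *negligible*, written $e\simeq0$, if $e^*$ is bounded in probability and $\sup_{t\ge T}[e]_t\to0$ in probability as $T\to\infty$, both uniformly over the family. Given the first condition, it suffices to check the second with $t^{-1}|\int_0^te|$ in place of $[e]_t$. Our families always range over all controls.

**Lemma 2.3**

(a) If $e\simeq0$, then $|Ke|\simeq0$.

(b) The sequence $\chi_j=(1+|X_{t_j}|)\Delta_j^{-1/2}$ is negligible.

(c) If $Z$ is progressive and $|Z_t|\le C(1+|X_t|)$, then $Z^*$ is bounded in probability and $Z-(E_j\bar Z_j)_j\simeq0$.

(d) Put $y_0=0$ and $y_j=\bar Y_{j-1}$. Then $|Y-y|\simeq0$.

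***Proof:*** (a) By (2.3), $|\tilde Ke|$ is bounded by a multiple of $e^*$ and tends to zero uniformly at large times, in probability. The remainder is controlled by $\|\kappa-\tilde\kappa\|_1e^*$, and $\tilde\kappa$ is arbitrary.

(b) For $N\ge1$, (2.1) gives
$$E\sup_{t\ge t_N}[\chi]_t\le C\sum_j\frac{\Delta_j^{1/2}}{(j\vee N)^2}\le CN^{-1/2}.$$

(c) The martingale differences $d_j=\Delta_j(\bar Z_j-E_j\bar Z_j)$ satisfy $E|d_j|^2\le C\Delta_j^2$. The Hájek–Rényi inequality for martingales gives
$$P\Big(\sup_{i\ge N}\frac1{t_i}\Big|\sum_{j<i}d_j\Big|>\delta\Big)\le\frac1{\delta^2}\sum_j\frac{E|d_j|^2}{((j+1)\vee N)^4}\le\frac C{\delta^2N}.$$
Incomplete blocks are covered by
$$\sum_{j\ge N}E\Big(t_j^{-1}\int_{I_j}|Z_t-E_j\bar Z_j|dt\Big)^2\le C/N.$$
Now apply these estimates to $|Z|$ with $N=1$. Since $E_j\overline{|Z|}_j\le C(1+\chi_j)$ and $E\sup_{t\le1}|X_t|^2\le C$, the required bounds in probability follow.

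(d) For the smooth kernel, $|\frac d{dt}\tilde K\Phi(t)|\le C(\tilde\kappa)\Phi^*/t$. This proves the assertion for $\tilde K\Phi$, because $t_{j+1}/t_{j-1}\to1$. Since $\Delta_j\le3\Delta_{j-1}$, the remainder contributes at most $4\|\kappa-\tilde\kappa\|_1\Phi^*$ to $[\,|Y-y|\,]_t$. ∎

Let $u\in\mathbb U_\rho$. On $I_j$, run the frozen equation with parameter $y_j$ and control $u$, starting from $0$ at time $t_j$. Let $\mu_j$ be the $\mathcal F_{t_j}$-conditional expectation of the resulting block average of $(h,f)$. Given $\mathcal F_{t_j}$, the control is a functional of the later increments of $W$, so $\mu_j\in D^\rho_{\Delta_j}(y_j)$.

A *plan* of $u$ is a sequence of $\mathcal F_{t_j}$-measurable vectors $\xi_j\in D^\rho(y_j)$ such that
$$|\xi_j-\mu_j|\le(C_0+\lambda+1)\Delta_j^{-1/2}.$$
Projecting $\mu_j$ onto $D^\rho(y_j)$ gives the *canonical plan*.

Conversely, a plan can be prescribed block by block. Partition the graph of $D^\rho$ into countably many Borel cells of diameter at most $\Delta_j^{-1/2}$. Lemma 2.1 provides a control for one point of each cell. On $I_j$, use the control of the cell containing $(y_j,\xi_j)$.

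**Lemma 2.4** Uniformly over controls and their plans,
$$\Phi-\xi\simeq0,\qquad|y-K\xi|\simeq0.$$
Moreover, each $u\in\mathbb U_\rho$ has an adapted random path $\zeta^u$ with $\Phi-\zeta^u\simeq0$ such that, uniformly in $u$ as $T\to\infty$,
$$\sup_{t\ge T}\operatorname{def}_\rho(\zeta^u,t)\to0\ \text{ in probability},\qquad J_T^g(u)-E\,G\zeta^u(T)\to0.\tag{2.6}$$

***Proof:*** Let $Z=|Y-y|\wedge1$ and $e_j=E_j\bar Z_j$. By Lemma 2.3(c) and (d), $e\simeq0$. Hence $\sqrt e\simeq0$ by the Cauchy–Schwarz inequality. From (2.2),
$$|E_j\bar\Phi_j-\xi_j|\le C(\chi_j+\sqrt{e_j}).$$
Parts (b) and (c) of Lemma 2.3 now give $\Phi-\xi\simeq0$. Parts (a) and (d) give $|y-K\xi|\simeq0$.

For the canonical plan, let $\zeta^u(t)$ be the projection of $\xi(t)$ onto $D^\rho(K\xi(t))$. Then
$$|\zeta^u-\xi|\le\lambda|y-K\xi|,\qquad\operatorname{def}_\rho(\zeta^u,t)\le\lambda\omega([\zeta^u-\xi]_t).$$
It remains to prove the statement on costs. If $g$ is a compactly supported step function, then $G(\Phi-\zeta^u)(T)$ tends to zero in probability, uniformly in $u$, and is bounded in $L^2$. A general $g$ follows by approximation in $L^1$, since $\sup_tE|\Phi_t|\le C$. ∎

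**Lemma 2.5** Assume (H3), and let $\rho<\rho'$ and $\varepsilon>0$. There is $\delta>0$ with the following property. If $|y|\le RM+1$ and $\operatorname{dist}((a,c),D^\rho(y))\le\delta$, then $(a,c')\in D^{\rho'}(y)$ for some $c'$ with $|c'-c|\le\varepsilon$.

***Proof:*** By compactness and continuity of support functions, there is $r>0$ such that $A^{\rho'}(y)$ contains the closed $r$-neighborhood of $A^\rho(y)$ for all these $y$. Let $\delta\le r$, and let $(a_0,c_0)\in D^\rho(y)$ be within $\delta$ of $(a,c)$. Then $D^{\rho'}(y)$ contains a point with first component $a_0+r(a-a_0)/\delta$. Mixing it with $(a_0,c_0)$, with weight $\delta/r$, gives $(a,c')$ with $|c'-c|\le\delta+2R\delta/r$. ∎

We always take the nearest such $c'$, which is a Borel choice.

**Lemma 2.6** Assume (H3), and let $\rho<\rho'$ and $\varepsilon>0$. There are $\eta\in(0,\varepsilon)$ and $j_0$ with the following property. Let $j\ge j_0$ and $u\in\mathbb U_\rho$. Let $z$ be an $\mathcal F_{t_j}$-measurable random path with $\operatorname{def}_\rho(z,t)\le\eta$ for a.e. $t>t_j$. Then there is $u'\in\mathbb U_{\rho'}$, equal to $u$ before $t_j$, whose process $\Phi'$ satisfies
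$$P\Big([\Phi-z]_{t_j}\le2\eta,\ \ \sup_{t\ge t_j}[\Phi'-z]_t>\varepsilon\Big)\le\varepsilon .$$

***Proof:*** Take $\delta$ from Lemma 2.5 for $\varepsilon/2$, and put $\delta'=\min(1/3,\delta/(8\lambda))$. Choose $\beta\in(0,\varepsilon/4)$ with $\omega(\beta)\le\delta'$, and put $\eta=\min(\delta/2,\beta/4)$. By (2.5), for large $j_0$ the oscillation of $Kz$ on each $I_i$ with $i\ge j_0$ is at most $\delta'$.

We construct $u'$ by prescribing its plan $\xi$. From now on $y$ refers to $u'$. Before $t_j$, keep the canonical plan of $u$. Call a block $i\ge j$ *good* if $|y_i-Kz(t_i)|\le3\delta'$.

On a good block, $z(t)$ is within $\eta+4\lambda\delta'\le\delta$ of $D^\rho(y_i)$. By convexity, so is $\bar z_i$. Let $\xi_i\in D^{\rho'}(y_i)$ be the point that Lemma 2.5 associates with $\bar z_i$. On a bad block, take the point of least norm in $D^{\rho'}(y_i)$.

Let $\tilde\xi$ equal $\bar z$ on good blocks and $\xi$ elsewhere. Then $K\tilde\xi=K\xi$ and $|\tilde\xi-\xi|\le\varepsilon/2$. Put
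$$\tau=\inf\{t\ge t_j:[\tilde\xi-z]_t\ge\beta\}.$$
On $[t_j,\tau)$ we have $|K\xi-Kz|\le\delta'$ by (2.4). So $|y-K\xi|\ge\delta'$ at all bad times in this interval. Consequently, for finite $t\in[t_j,\tau]$,
$$[\tilde\xi-z]_t\le[\Phi-z]_{t_j}+[\Phi'-\xi]_{t_j}+\frac{2R}{\delta'}[\,|y-K\xi|\,]_t+\frac{6R}{\sqrt t}.$$
The third term accounts for the bad blocks. The fourth accounts for the integral of $\bar z-z$ over an incomplete block.

By the uniformity in Lemma 2.4, we can choose $j_0$ so that the following holds with probability at least $1-\varepsilon$: for every $t\ge t_j$, the last three terms have sum less than $\beta/2$, and $[\Phi'-\xi]_t\le\beta$. If also $[\Phi-z]_{t_j}\le2\eta$, the right side is less than $\beta$. Then $\tau=\infty$ by continuity, and $[\Phi'-z]_t\le2\beta+\varepsilon/2\le\varepsilon$ for all $t\ge t_j$. ∎

## 3 The Limit Value

Let $\mathcal P$ be the set of restrictions of paths to $(0,1)$, modulo null sets, with the metric $[\pi-\pi']_1$. It is compact by the Arzelà–Ascoli theorem. For $\pi\in\mathcal P$, let $\mathcal T_\eta^\rho(\pi)$ be the set of paths $\zeta$ such that
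$$[\zeta-\pi]_1<\eta,\qquad\operatorname{def}_\rho(\zeta,t)\le\eta\quad\text{for a.e. }t>1.$$
This set is nonempty. Indeed, we can continue $\pi$ by an *Euler polygon*, which on each $[q^i,q^{i+1})$ equals a point of $D^\rho(K\zeta(q^i))$. By (2.5), its defect is small when $q>1$ is close to $1$. Define
$$w^\rho_{g,\eta}(\pi)=\inf\{G\zeta(S):\zeta\in\mathcal T^\rho_\eta(\pi),\ S\ge1/\eta\},\qquad w_g^\rho=\lim_{\eta\downarrow0}w^\rho_{g,\eta}.$$
The limit is increasing, and all these functions are bounded by $R$. We omit $\rho$ and $g$ when they are clear. Each $w_\eta$ is upper semicontinuous, and
$$w_{\eta+\delta}(\pi')\le w_\eta(\pi)\qquad\text{if }[\pi-\pi']_1\le\delta.\tag{3.1}$$

Let $\mathcal L(u)\subset\mathcal P$ be the set of limit points of $\Phi^{(t)}$ as $t\to\infty$. By Lemma 2.4, it is almost surely the nonempty compact limit set of $(\zeta^u)^{(t_j)}$. From (3.1),
$$\mathbf w^\rho_g(u):=\sup_{\pi\in\mathcal L(u)}w^\rho_g(\pi)=\sup_{\eta>0}\ \limsup_{j\to\infty}w^\rho_{g,\eta}\big((\zeta^u)^{(t_j)}\big).\tag{3.2}$$
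In particular, this is a random variable. We set
$$\Lambda_g(\rho)=\inf_{u\in\mathbb U_\rho}E\,\mathbf w^\rho_g(u).$$
It is nonincreasing in $\rho$ and $R$-Lipschitz in $g\in L^1$.

**Theorem 3.1** Assume (H1)–(H3).

(i) For every density $g$ and every $\rho$,
$$\Lambda_g(\rho+)\le\liminf_{T\to\infty}V_T^g(\rho)\le\limsup_{T\to\infty}V_T^g(\rho)\le\Lambda_g(\rho-).$$

(ii) There is an at most countable set $\mathcal N$ such that, for $\rho\notin\mathcal N$,
$$\lim_{T\to\infty}V_T^g(\rho)=\Lambda_g(\rho)\ \text{ for every }g,\qquad V^{\rm erg}(\rho)=\sup_{g\text{ nonincreasing}}\Lambda_g(\rho).$$

(iii) For $\rho\notin\mathcal N$ we have $\Lambda_{\rm fin}(\rho)\le\Lambda_{\rm dis}(\rho)\le V^{\rm erg}(\rho)$. If the first inequality is an equality, so is the second.

**Remark 3.2** Let $\rho\notin\mathcal N$. By (iii), the finite-horizon and discounted limits agree exactly when, for each $\varepsilon>0$, a single control is $\varepsilon$-optimal for all large horizons. Section 4 shows that this can fail.

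The proof rests on three deterministic lemmas. A *$\delta$-loop* of a path $\zeta$ is an interval $[s,qs]$ with
$$s\ge1,\qquad q\ge2,\qquad[\zeta^{(s)}-\zeta^{(qs)}]_1\le\delta.$$
For $N\in\{0,1,\dots,\infty\}$, put $p_N(t)=t/q^i$, where $i$ is the number of integers $k\in[1,N]$ with $q^ks\le t$. Put $\psi_\alpha(t)=t$ for $t\le1$ and $\psi_\alpha(t)=t^\alpha$ for $t\ge1$. The path
$$\zeta_{N,\alpha}=\zeta\circ p_N\circ\psi_\alpha$$
repeats the loop $N$ extra times and changes the speed in logarithmic time. It equals $\zeta$ on $(0,1)$.

**Lemma 3.3** If $|\alpha-1|\le\theta:=\min(1/2,\delta/(12R))$, then for all $t$, with $t'=p_N(\psi_\alpha(t))$,
$$[\zeta_{N,\alpha}^{(t)}-\zeta^{(t')}]_1\le3\delta,\qquad\operatorname{def}_\rho(\zeta_{N,\alpha},t)\le\operatorname{def}_\rho(\zeta,t')+\lambda\omega(3\delta).$$

***Proof:*** First let $\alpha=1$, and denote the distance between the two pasts by $e(t)$. It vanishes before the first jump of $p_N$. Between jumps, $te(t)$ is constant. At a jump, $e$ increases by at most $\delta$. Hence $e\le\delta\sum_{i\ge0}q^{-i}\le2\delta$.

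For general $\alpha$, let $\pi$ be the past of $\zeta_{N,1}$ at time $\psi_\alpha(t)$. Then $\zeta_{N,\alpha}^{(t)}=\pi\circ\phi$, where $\phi(r)=\psi_\alpha(rt)/\psi_\alpha(t)$. Since $|r\phi'/\phi-1|\le\theta$ and $\phi(1)=1$,
$$(1-\theta)r^\theta\le\phi'(r)\le(1+\theta)r^{-\theta},\qquad\text{so}\qquad\int_0^1|\phi'-1|\le6\theta.$$
The identity
$$\int_0^s\pi\circ\phi=\int_0^{\phi(s)}\pi+\int_0^s(\pi\circ\phi)(1-\phi')$$
gives $[\pi\circ\phi-\pi]_1\le12R\theta\le\delta$. The bound on the defect follows from (2.4). ∎

If $g$ is supported in $[0,1]$, the argument for (2.4) gives a modulus $\omega_g$ such that, for all paths,
$$|G\zeta(t)-G\tilde\zeta(t')|\le\omega_g\big([\zeta^{(t)}-\tilde\zeta^{(t')}]_1\big).$$

**Lemma 3.4** Let $g$ be supported in $[0,1]$, and let $\eta>0$. There are $\eta_0>0$ and $S_0$ such that, for every $\pi\in\mathcal P$:

(a) for each $S\ge S_0$, some $z\in\mathcal T_\eta(\pi)$ satisfies $Gz(S)\le w_{\eta_0}(\pi)+\eta$;

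(b) some $z\in\mathcal T_\eta(\pi)$ satisfies $w_\eta(z^{(t)})\le w_{\eta_0}(\pi)+\eta$ for all $t\ge1$.

In both cases $z$ can be chosen as a finitely valued Borel function of $\pi$.

***Proof:*** Choose $\delta\le\eta/4$ with $\lambda\omega(3\delta)\le\eta/2$ and $\omega_g(3\delta)\le\eta/2$. Partition $\mathcal P$ into $Q$ cells of diameter at most $\delta$, and put $2\eta_0=\min(\delta,2^{-Q})$. Fix a finite $\eta_0$-net, and let $\hat\pi$ be its first point within $\eta_0$ of $\pi$.

Choose $\zeta\in\mathcal T_{2\eta_0}(\hat\pi)$ and $\hat S\ge1/(2\eta_0)$, depending only on $\hat\pi$, such that
$$G\zeta(\hat S)\le w_{2\eta_0}(\hat\pi)+\eta/2\le w_{\eta_0}(\pi)+\eta/2.\tag{3.3}$$
Two of the pasts at times $1,2,4,\dots,2^Q$ lie in the same cell. So $\zeta$ has a $\delta$-loop $[s,qs]\subset[1,\hat S]$. By Lemma 3.3, $\zeta_{N,\alpha}\in\mathcal T_\eta(\pi)$ whenever $|\alpha-1|\le\theta$.

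For (a), choose $N$ with $q^N\hat S\le S<q^{N+1}\hat S$, and $\alpha$ with $S^\alpha=q^N\hat S$. Then $|\alpha-1|\le\log q/\log S\le\theta$ for large $S$, uniformly over the finite net. The past of $z=\zeta_{N,\alpha}$ at time $S$ is within $3\delta$ of $\zeta^{(\hat S)}$. Now (3.3) gives the claim.

For (b), take $z=\zeta_{\infty,1}$. For fixed $t\ge1$ and large $N$, the path $\zeta_{N,1}(t\,\cdot)$ belongs to $\mathcal T_\eta(z^{(t)})$. Its cost at time $q^N\hat S/t\ge1/\eta$ is within $\eta/2$ of $G\zeta(\hat S)$. ∎

**Lemma 3.5** For each $\eta>0$ there are a nonincreasing density $g$ on $(0,1)$ and $\eta_0>0$ with the following property. For each $\pi\in\mathcal P$ there are paths $z_v=(a_v,c_v)\in\mathcal T_\eta(\pi)$, $v\in[0,1]$, depending measurably on $(\pi,v)$, such that
$$\lim_{t\to\infty}\int_0^1c_v(t)dv\le w_{g,\eta_0}(\pi)+\eta.$$

***Proof:*** Choose $\delta\le\eta/4$ with $\lambda\omega(3\delta)\le\eta/2$, and take $Q$ cells as before. For an integer $k>Q$, put
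$$g(r)=\frac{\min(2^k,1/r)}{1+k\log2}\quad(0<r<1),\qquad2\eta_0=\min(\delta,2^{-k}).$$
Choose $\zeta=(a,c)$ and $\hat S\ge2^k$ as in (3.3). Let $\bar c$ be the mean of $c$ over $[2^{-k}\hat S,\hat S]$ with respect to $dt/t$. It differs from $G\zeta(\hat S)$ by at most $2R/(1+k\log2)$.

Consider the pasts at the times $2^{i-k}\hat S$, $0\le i\le k$. Starting from $i=0$, go to the last index whose past lies in the current cell, make one more step, and repeat until $i=k$. This splits the $k$ steps into $\delta$-loops and at most $Q$ single steps. So on one of the loops the logarithmic mean of $c$ is at most $\bar c+2RQ/(k-Q)$. For $k$ large, independently of $\pi$, this is at most $G\zeta(\hat S)+\eta/2$.

Use this loop and set $z_v=\zeta_{\infty,1+\theta v}$. Then $\int_0^1c_v(t)dv$ is the logarithmic mean of the cost of $\zeta_{\infty,1}$ over $[t,t^{1+\theta}]$. That cost is eventually periodic in $\log t$, so this mean converges to the mean over the loop. ∎

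***Proof of Theorem 3.1:*** Fix $\rho<\rho'$. For (i) it suffices to prove
$$\limsup_{T\to\infty}V^g_T(\rho')\le\Lambda_g(\rho),\qquad\Lambda_g(\rho')\le\liminf_{T\to\infty}V_T^g(\rho).\tag{3.4}$$
All four quantities are Lipschitz in $g\in L^1$ and invariant under dilations of $g$. So we may assume that $g$ is supported in $[0,1]$.

*Step 1: the first inequality.* Fix $\varepsilon>0$ and $u\in\mathbb U_\rho$. Take $\eta,j_0$ from Lemma 2.6, and then $\eta_0,S_0$ from Lemma 3.4. By (3.2), Fatou's lemma and Lemma 2.4, we can fix $j\ge j_0$ such that $\pi=(\zeta^u)^{(t_j)}$ satisfies
$$E\,w^\rho_{\eta_0}(\pi)\le E\,\mathbf w^\rho(u)+\varepsilon,\qquad P([\Phi-\zeta^u]_{t_j}>\eta)\le\varepsilon.\tag{3.5}$$
For $T\ge S_0t_j$, take $z$ from Lemma 3.4(a) with $S=T/t_j$. Apply Lemma 2.6 to $z(\cdot/t_j)$. The resulting $u'\in\mathbb U_{\rho'}$ satisfies $[\Phi'-z(\cdot/t_j)]_T\le\varepsilon$ with probability at least $1-2\varepsilon$. Lemma 2.4, applied to $u'$, gives
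$$\limsup_{T\to\infty}V_T^g(\rho')\le E\,\mathbf w^\rho(u)+\omega_g(2\varepsilon)+C\varepsilon.$$
Let $\varepsilon\to0$ and minimize over $u$.

*Step 2: a deterministic comparison.* We claim that for each $\varepsilon>0$ there is $\eta_*>0$ such that
$$w^{\rho'}\le w^\rho_{\eta_*}+2\varepsilon\quad\text{on }\mathcal P.\tag{3.6}$$
Take $\delta$ from Lemma 2.5, and $\eta\le\varepsilon$ with $\eta+\lambda\omega(\eta)\le\delta$. Let $z$ be given by Lemma 3.4(a). Replace it by $\pi$ on $(0,1)$. Its $\rho$-defect after time $1$ is then at most $\delta$.

By Lemma 2.5, changing its cost component by at most $\varepsilon$ makes its $\rho'$-defect vanish after time $1$. This change does not affect the memory. The new path has cost at time $S$ at most
$$w^\rho_{\eta_0}(\pi)+2\varepsilon+2R\int_0^{1/S}g.$$
Letting $S\to\infty$ proves (3.6) with $\eta_*=\eta_0$.

*Step 3: the second inequality.* Apply Lemma 2.6 with accuracy $\varepsilon'=\min(\varepsilon,\eta_*/3)$ to obtain a new $\eta<\varepsilon'$ and $j_0$. Take the corresponding $\eta_0$ from Lemma 3.4. By Lemma 2.4 there is $j\ge j_0$, independent of $u\in\mathbb U_\rho$, such that with probability at least $1-\varepsilon$,
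$$[\Phi-\zeta^u]_{t_j}\le\eta,\qquad\sup_{t\ge t_j}\operatorname{def}_\rho(\zeta^u,t)\le\eta_0.$$
Put $\pi=(\zeta^u)^{(t_j)}$. On this event $\zeta^u(t_j\,\cdot)\in\mathcal T^\rho_{\eta_0}(\pi)$, so
$$w^\rho_{\eta_0}(\pi)\le G\zeta^u(T)\qquad\text{for }T\ge t_j/\eta_0.$$

Take $z$ from Lemma 3.4(b). It depends only on $\pi$ and is therefore $\mathcal F_{t_j}$-measurable. Let $u'$ track $z(\cdot/t_j)$ by Lemma 2.6. With probability at least $1-2\varepsilon$, the preceding event occurs and the tracking succeeds. Then every $\pi'\in\mathcal L(u')$ is within $2\varepsilon'$ of some $z^{(t)}$ with $t\ge1$. By (3.6) and (3.1),
$$w^{\rho'}(\pi')\le w_\eta^\rho(z^{(t)})+2\varepsilon\le G\zeta^u(T)+3\varepsilon.$$
Hence $\Lambda_g(\rho')\le E\,G\zeta^u(T)+C\varepsilon$ for all $u\in\mathbb U_\rho$ and $T\ge t_j/\eta_0$. Together with (2.6), this proves (3.4), and so (i).

*Step 4: the ergodic value.* Let $\Lambda_\infty$ be the supremum of $\Lambda_g$ over nonincreasing densities. We show that
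$$V^{\rm erg}(\rho')\le\Lambda_\infty(\rho).\tag{3.7}$$
Given $\varepsilon$, take $\eta,j_0$ from Lemma 2.6 and $g,\eta_0$ from Lemma 3.5. Choose $u\in\mathbb U_\rho$ with $E\,\mathbf w_g^\rho(u)\le\Lambda_\infty(\rho)+\varepsilon$. Split $\vartheta$ into two independent uniform variables $\vartheta_1$ and $v$. Let $u$ use $\vartheta_1$ in place of $\vartheta$, which preserves its joint law with $W$.

Fix $j\ge j_0$ as in (3.5), and let $u'$ track $z_v(\cdot/t_j)$. Since $v$ is independent of $\pi$, Lemmas 2.4 and 3.5 give
$$\limsup_{T\to\infty}J_T^{\rm fin}(u')\le E\,w^\rho_{g,\eta_0}(\pi)+C\varepsilon\le\Lambda_\infty(\rho)+C\varepsilon.$$
This proves (3.7).

*Step 5: conclusion.* Let $\mathcal N$ consist of the discontinuities of the monotone functions $\Lambda_\infty$ and $\Lambda_g$, with $g$ in a countable $L^1$-dense set of densities. At $\rho\notin\mathcal N$ every $\Lambda_g$ is continuous, so (i) gives $V_T^g(\rho)\to\Lambda_g(\rho)$.

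For nonincreasing $g$, the measure $\nu(dr)=-r\,dg(r)$ is a probability, and
$$J_T^g(u)=\int_0^\infty J^{\rm fin}_{rT}(u)\,\nu(dr).\tag{3.8}$$
Thus $\Lambda_{\rm fin}\le\Lambda_g\le V^{\rm erg}$ at $\rho$. By (3.7), $V^{\rm erg}(\rho)\le\Lambda_\infty(\rho-)=\Lambda_\infty(\rho)$. This proves (ii) and the inequalities in (iii).

Finally, suppose that $\Lambda_{\rm dis}=\Lambda_{\rm fin}$. Let $u_T$ be $1/T$-optimal for $J_T^{\rm dis}$. By (3.8), the bounded nonnegative functions
$$r\mapsto J^{\rm fin}_{rT}(u_T)-V^{\rm fin}_{rT}$$
tend to zero in $L^1(re^{-r}dr)$. They therefore do so in $L^1(\nu)$ for every absolutely continuous probability $\nu$. Hence $\Lambda_g\le\Lambda_{\rm fin}$ for the corresponding $g$. These are dense among nonincreasing densities, so $V^{\rm erg}=\Lambda_{\rm fin}$. ∎

**Example 3.6 (the initial phase matters).** Let $\operatorname{sat}$ be the projection onto $[-1,1]$. Consider
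$$dX_t=(\operatorname{sat}(4Y_t)-X_t+u_t)dt+dW_t,\qquad Y_t=\frac1t\int_0^tX_sds,$$
with $|u|\le\rho<1/4$ and $f=\operatorname{sat}(4y)$. Hypotheses (H1)–(H3) hold. Put $O_t=\int_0^te^{s-t}dW_s$. For $x\ge1$, and as long as $Y\ge1/4$,
$$Y_t\ge\frac34+\Big(x-\frac34\Big)\frac{1-e^{-t}}t+\frac1t\int_0^tO_sds.$$
The last term is almost surely bounded and tends to zero. So the right side stays above $1/2$ forever, with probability tending to one as $x\to+\infty$.

Hence the cost tends to $1$ as $x\to+\infty$, uniformly in $T$ and $u$. By symmetry it tends to $-1$ as $x\to-\infty$. The sets $D^\rho(y)$ do not depend on $x$, so they cannot determine the limit value by themselves.

**Example 3.7 (exceptional parameters occur).** Work in $\mathbf C\times\mathbf R$ and write $y=(y',y'')$. Let $\Pi$ be the projection onto the cylinder $\{|y'|\le4,\ |y''|\le4\}$. Let $Y$ be the running average of $X$, and take $\sigma=0$, $X_0=(1,0)$ and
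$$b=-x+\Pi y+\epsilon\big(i(\Pi y)'+u',\ u''-1\big),\qquad f=\operatorname{sat}(\operatorname{Re}y')+|y''|\wedge2.$$
Let $U_\rho=\{|u'|+|u''|\le\rho\}$ for $0<\rho<2$. The set $A^\rho(y)$ is a translate of $\epsilon U_\rho$, so (H1)–(H3) hold. We show that $V_T^{\rm fin}(1)$ has no limit when $\epsilon$ is small. The constants below do not depend on $\epsilon$.

By variation of constants and convexity, $X$ and $Y$ stay within $C\epsilon$ of the cylinder. Hence $\dot X=Y-X+\Gamma$ with $|\Gamma|\le C\epsilon$. The difference $Z=X-Y$ satisfies $\frac d{dt}(tZ)=-tZ+t\Gamma$, so $|Z|\le C\epsilon$. The function $\tilde Y=Y+Z/(1+t)$ satisfies
$$\frac{d\tilde Y}{dt}=\frac\Gamma{1+t}-\frac Z{(1+t)^2}.$$
For $\rho=1$ we have $|u'|\le1-u''$. Put $\phi_t=\epsilon\log(1+t)$. While $Y$ stays in the cylinder, integration gives
$$|\tilde Y'_t-e^{i\phi_t}|\le-\tilde Y''_t+C\epsilon.$$
In particular, $Y$ stays in the cylinder until $\tilde Y''$ reaches $-2$.

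Whenever $\tilde Y''>-2$, its derivative is at most $C\epsilon(1+t)^{-2}$. So after reaching $-2$ it remains below $-2+C\epsilon$. In both phases $f(Y_t)\ge\cos\phi_t-C\epsilon$, for every control. The control $u\equiv(0,1)$ gives $f(Y_t)\le\cos\phi_t+C\epsilon$. Therefore
$$\big|V_T^{\rm fin}(1)-\cos(\epsilon\log(1+T))\big|\le C\epsilon\qquad\text{for all }T.$$

## 4 Weak interaction and the linear quadratic case

We now fix $\rho$, omit it from the notation, and replace (H3) by a smallness condition.

**(H4)** There is $\lambda_0$ with $\lambda_0M<1$ such that $E|h(X_t^y,u_t)-h(X_t^{y'},u_t)|\le\lambda_0|y-y'|$ for all $t,u,y,y'$.

This holds with $\lambda_0=0$ if only the control is averaged, or if the memory enters only the cost. Let $\mathcal S$ be the set of paths whose defect vanishes a.e. on $(0,\infty)$.

**Theorem 4.1** Under (H1), (H2) and (H4), for every density $g$,
$$\lim_{T\to\infty}V_T^g=\min_{(a,c)\in\mathcal S}\int_0^\infty g(r)c(r)dr.$$

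***Proof:*** Let $m_\eta$ be the infimum of $G\zeta(1)$ over paths with defect at most $\eta$ a.e. on $(\eta,\infty)$. By (2.6), $\liminf V_T^g\ge m_\eta$. As $\eta\to0$, near minimizers have a weak* convergent subsequence in $L^\infty$. Their images under $K$ converge pointwise. The support function inequalities describing $D$ therefore pass to the limit, which lies in $\mathcal S$. So the minimum exists and equals $\lim_{\eta\downarrow0}m_\eta$.

Conversely, let $\zeta\in\mathcal S$ and $z=\zeta(\cdot/T)$. By (H4),
$$D(y')\subset D(y)+|y-y'|B,\qquad B=\{(a,c):|a|\le\lambda_0,\ |c|\le\lambda\}.$$
By convexity we can prescribe a plan $\xi_j\in D(y_j)$ such that
$$\bar z_j-\xi_j\in\Big(\frac1{\Delta_j}\int_{I_j}|y_j-Kz(t)|dt\Big)B.\tag{4.1}$$
Put $e(t)=\sup_TE[\,|y-Kz|\,]_t$, which is bounded. We have
$$|y-Kz|\le|y-K\xi|+|K(\xi-\bar z)|+|K(\bar z-z)|.$$
The expected time averages of the first and third terms tend to zero uniformly in $T$. This follows from Lemma 2.4 with boundedness in $L^2$, and from (2.4). By (4.1) and Fubini's theorem,
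$$e(t)\le\lambda_0\int_0^1|\kappa(r)|e(rt)dr+o(1)\qquad(t\to\infty).$$
Thus $\limsup e\le\lambda_0M\limsup e$, and $e(t)\to0$. By (4.1) and Lemma 2.4, $E[\Phi-z]_t\to0$ uniformly in $T$. Approximating $g$ by step functions shows that the costs of these controls converge to $G\zeta(1)$. ∎

**Remark 4.2** The stationary mean-field approximation uses only constant paths $(a,c)\in\mathcal S$, whose memory is $y=(\int_0^1\kappa)a$. Suppose that $D(y)$ contains $(a',c')$ with $c'<c$. Keep the constant path until time $1-\delta$, and continue by Euler polygons that choose the point nearest to $(a',c')$. For $g=1_{(0,1)}$ this gives
$$m_\eta\le c-\delta\big(c-c'-\lambda\omega(2R\delta)\big)\qquad\text{for all }\eta,$$
so $\lim V^{\rm fin}_T<c$. Thus, in the setting of Theorem 4.1, a stationary regime can attain the finite-horizon limit only if it is also optimal against its own frozen memory.

Finally, consider a running average regulator of the type studied in [3]:
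$$dX_t=(u_t-X_t)dt+dW_t,\qquad Y_t=\frac1t\int_0^tX_sds,\qquad f=u^2+(y-1)^2,\qquad|u|\le\rho.\tag{4.2}$$

**Theorem 4.3** For problem (4.2), with any $\rho\ge1$ and any initial state, the limits below exist and
$$\lim_{T\to\infty}V_T^{\rm fin}=\frac{3-\sqrt5}2\ <\ \lim_{T\to\infty}V_T^{\rm dis}\ <\ V^{\rm erg}=\frac12.$$

***Proof:*** Since $\sup_tE|Y_t|^4\le C$, truncating $(y-1)^2$ at a high level changes all costs by a uniformly small amount. The truncated problems satisfy (H1), (H2) and (H4), with $\lambda_0=0$. We have $A(y)=[-\rho,\rho]$, and by Jensen's inequality the least control cost for a given $a$ is $a^2$. Theorem 4.1 gives
$$\lim_{T\to\infty}V_T^g=\min_{|a|\le\rho}\int_0^\infty g(r)\big(a(r)^2+(Ka(r)-1)^2\big)dr.$$

For $g=1_{(0,1)}$ the functional is strictly convex in $a|_{(0,1)}$. Its critical point equation is
$$a(s)+\int_s^1\frac{Ka(r)-1}r\,dr=0,$$
which is a deterministic form of the optimality condition of [3]. Let $\beta=(\sqrt5-1)/2$, so that $\beta(1+\beta)=1$. The function $a(s)=1-s^\beta$ has $Ka(s)=1-\beta s^\beta$. It solves the equation and takes values in $[0,1]$. Its cost is $\beta^2=(3-\sqrt5)/2$.

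If the discounted minimum also equaled $\beta^2$, the mixture formula behind (3.8) would make its minimizer optimal for almost every horizon $r$. It would then equal $1-(s/r)^\beta$ on $(0,r)$ for almost every $r$, which is impossible. The constant $a\equiv1/2$ has discounted cost $1/2$. The gradient there is $e^{-s}-\int_s^\infty e^{-r}r^{-1}dr$, which is not identically zero. So the discounted minimum lies strictly between $\beta^2$ and $1/2$.

The control $u\equiv1/2$ gives $V^{\rm erg}\le1/2$. For any control, $EX_t$ and $EY_t$ are bounded, and
$$\frac d{dt}EX_t=Eu_t-EX_t,\qquad t\frac d{dt}EY_t=EX_t-EY_t.$$
So the means of $Eu_t$ and $EY_t$ over $[1,S]$ with respect to $dt/t$ differ by $O(1/\log S)$. By Jensen's inequality, the corresponding mean of the expected cost is at least
$$\min_a\big(a^2+(a-1)^2\big)-o(1)=\frac12-o(1).$$
For a bounded function, the upper limit of the logarithmic means is at most that of the ordinary means. Hence $V^{\rm erg}=1/2$. ∎
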